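# Branch and Cut with Overlapping Cells Solves Fixed-Size Quadratically Constrained Quadratic Programs in $\tilde O(\epsilon^{-n/5})$ Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a branch and cut algorithm for the nonconvex quadratically constrained quadratic programming problem with $n$ bounded variables and $m$ constraints. For fixed $n$ and $m$, it finds a solution that is feasible and optimal within $\epsilon$, or proves infeasibility, in $O(\epsilon^{-n/5}\log(1/\epsilon))$ nodes. No convexity or regularity is assumed. The usual exponent is $n/2$, and methods that branch on variables and use quadratic linearizations cannot go below $(n-1)/2$. Our nodes are polyhedral cells, which may overlap, and each is discarded by a linear program with $2n$ cuts. Selecting a cell requires solving a semialgebraic system of fixed size. We also exhibit an instance that needs $\epsilon^{-\lfloor n/5\rfloor}$ cells, up to logarithmic factors, whenever the cells have a bounded number of facets and the cuts are quadratic inequalities valid on the cells. In this class of methods the exponent $n/5$ is therefore optimal when 5 divides $n$.

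**Key words:** Nonconvex programming, quadratic programming, RLT, branch and cut, worst-case complexity, global optimization.

## 1 Introduction

We study the nonconvex quadratically constrained quadratic programming problem

$$QQP\qquad \min_{x\in\mathbb R^n}\ Q^0(x)\quad\text{s.t.}\quad Q^k(x)\le 0,\qquad k=1,\dots,m,$$

where the $Q^k$ are polynomials of degree at most two. An equality is written as two inequalities. We let $X$ be the polyhedron defined by the linear constraints, and $z^*$ the optimal value, equal to $+\infty$ if the problem is infeasible.

Our only hypothesis is that finite bounds on the variables are known. After scaling, the constraints include $-1\le x_i\le 1$, and all coefficients lie in $[-1,1]$. Tolerances refer to this scaling. It is convenient to let the last constraint be the redundant one, $Q^m(x)=|x|^2/n-1\le0$.

Audet, Hansen, Jaumard and Savard [3, Theorem 5.2] proved that a branch and cut algorithm built on Reformulation-Linearization Techniques (RLT) solves QQP within given tolerances in finite time. Their theorem does not state a bound on the number of nodes. A product of two variables is linearized with error $O(\delta^2)$ on a box of side $\delta$, so uniform subdivision gives the familiar bound $O(\epsilon^{-n/2})$. For general QQP, we know of no smaller published exponent for relaxations that linearize terms of degree two only.

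In this paper, we lower the exponent to $n/5$, and show that this value is the right one.

- Theorem 5.1 gives an algorithm with $O(\epsilon^{-n/5}\log(1/\epsilon))$ nodes. Its final proof of optimality consists of $O(\epsilon^{-n/5})$ linear programs. The constants depend only on $n$ and $m$.
- Theorem 5.5 gives, for each $n\ge5$, an instance on which such a proof needs $\epsilon^{-\lfloor n/5\rfloor}$ pieces, up to logarithmic factors. This holds for any polytopes with a bounded number of facets, even if the exact convex hull of the quadratic terms is used on each of them.

The algorithm does not branch on a single hyperplane. It separates a polyhedral cell from the part of $X$ that remains to be explored, and successive cells may overlap. The work needed to select the cells is not included in the node count, and is bounded separately in Section 5.3. As with other node bounds, the results measure what linearizations can prove. They do not give the fastest way to solve instances of fixed size, for which real algebraic methods [4] are asymptotically better.

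The plan is as follows. Section 2 reviews earlier work and sets up the relaxation. Section 3 defines the cells and their cuts. Section 4 shows how to select them, and bounds the number of essentially different selections. Section 5 contains the algorithm, the main theorem and the lower bounds.

## 2 Initial Linearization

### 2.1 Survey

Sherali and Tuncbilek [20] proved the convergence of RLT with rectangular subdivisions. Audet *et al.* [3] added tangent cuts to paraboloids and made the cuts valid throughout the tree. Linderoth [14] used triangles as well as rectangles. Saxena, Bonami and Lee [19] derived cuts and disjunctions from eigenvectors.

The dependence of the number of boxes on the tolerance was analyzed by Du and Kearfott [11], by Wechsung, Schaber and Barton [22], and, with constraints, by Kannan and Barton [13]. These analyses give small counts near minimizers that satisfy growth conditions.

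Other bounds rely on special structure. If the constraints are linear and the objective has $r$ negative eigenvalues, Vavasis [21] solves $O(\epsilon^{-r/2})$ convex problems. Luo, Bai, Lim and Peng [15] obtain the same exponent with convex quadratic constraints. Burer and Vandenbussche [7] obtain a finite tree for linear constraints by branching on optimality conditions. Bienstock and Muñoz [5] construct linear programs whose size is governed by treewidth. On their own classes of instances, these bounds may be better than ours.

The closest work in spirit is that of Ahmadi, Dash, Hua and Stellato [1]. They prove positivity of a polynomial by covering the sphere with caps or simplicial cones, each carrying a certificate of low degree. Overlapping nodes also occur in Cartis, Fowkes and Gould [8]. Domes and Neumaier [10] exclude regions by aggregating the constraints with multipliers. We use all three ideas. What is new here is the joint choice of the multipliers and of the shape of the cell, together with the resulting count and the lower bound.

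### 2.2 Initial Relaxation

Following [20] and [3], $[\,\cdot\,]_\ell$ denotes the linear expression obtained by replacing $x_i^2$ by $v_i$ and $x_ix_j$ by $w_{ij}$. The initial relaxation is

$$[QQP]_\ell\qquad \min\ [Q^0]_\ell\quad\text{s.t.}\quad [Q^k]_\ell\le0\quad(k=1,\dots,m),\qquad v_i\ge0\quad(i=1,\dots,n).$$

Other valid inequalities may be added freely.

The *hull bound* of a polyhedron $\Pi$ is the value of $[QQP]_\ell$ when $(x,v,w)$ is restricted to the convex hull of the points $(x,(x_i^2),(x_ix_j))$ with $x\in\Pi\cap X$. No relaxation obtained by linearizing quadratic inequalities valid on $\Pi\cap X$ can exceed it. This includes RLT products of two linear constraints and semidefinite cuts.

From now on, $C$ denotes a positive number that depends only on $n$ and $m$ and may change from line to line. The same dependence is understood in $O(\cdot)$. We identify quadratic forms with symmetric matrices. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

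A semialgebraic set or map has *bounded format* if it is described by a first-order formula whose length and degrees are bounded in terms of $n$ and $m$. The real coefficients of the formula are arbitrary. Maxima, fifth roots, and inverses, square roots and absolute values of symmetric matrices all have bounded format. Semialgebraic maps do not increase dimension. We use the following result of Yomdin and Comte [23, Chapter 5], combined with quantifier elimination [4]; see also [24].

**Proposition 2.1** *Let $V$ be a semialgebraic set of bounded format and of dimension at most $d$, contained in a ball of radius $C$. For $0<\delta\le1$, the set $V$ meets $O(\delta^{-d})$ cubes of a grid of mesh $\delta$.*

### 2.3 Homogeneous Form of a Level

Let $0<\epsilon\le1/2$, and let $B=4(n+1)^2$, which bounds $|Q^0|$ on $[-2,2]^n$. Fix a *level* $z\in[-B-1,B]$. We wish either to show that $z^*>z$, or to find an almost feasible point whose value is not much above $z$.

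Write $\bar x=(1,x)\in\mathbb R^{n+1}$ and $K=\{0,\dots,m\}$. Let $\widehat Q^k$ be the quadratic forms on $\mathbb R^{n+1}$ with $\widehat Q^0(\bar x)=Q^0(x)-z$, and $\widehat Q^k(\bar x)=Q^k(x)$ for $k\ge1$. Put $\tau=\epsilon/(8(n+1))$, choose $\beta\in(0,\tau)^K$, and define

$$F_k(y)=\sigma\bigl(\widehat Q^k(y)-\beta_k|y|^2\bigr),\qquad \varphi(y)=\max_{k\in K}F_k(y),\qquad \eta=\sigma\tau .$$

Here $\sigma\in(0,1]$ depends only on $n$ and $m$, and is small enough that $\sum_k\|F_k\|^2\le1$. For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^K$, set $P_\lambda=\sum_k\lambda_kF_k$.

Let $\mathbb S$ be the unit sphere of $\mathbb R^{n+1}$. For nonempty $I\subseteq K$, let $M_I$ be the set of $y\in\mathbb S$ at which the $F_k$, $k\in I$, are all equal. Fix $k_0\in I$. Then $M_I$ is the fibre over $(\beta_k-\beta_{k_0})_{k\in I\setminus\{k_0\}}$ of the map $(\widehat Q^k-\widehat Q^{k_0})_{k\in I\setminus\{k_0\}}$ on $\mathbb S$.

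We call $\beta$ *generic* if this is a regular value for every $I$ with $|I|\ge2$. By Sard's theorem, almost every $\beta$ is generic. We always take $\beta$ generic, so that

$$M_I\ \text{ is empty or has dimension }\ n-|I|+1. \tag{1}$$

No quantitative form of this property will be needed.

**Proposition 2.2**

*(i) If $y=(y_0,\dots,y_n)\in\mathbb S$ and $\varphi(y)<\eta$, then $y_0\neq0$, and $x=(y_1,\dots,y_n)/y_0$ satisfies $Q^0(x)\le z+\epsilon/2$ and $Q^k(x)\le\epsilon/2$ for $k\ge1$.*

*(ii) Every feasible point of $[QQP]_\ell$ with $[Q^0]_\ell\le z$ satisfies $[P_\lambda(\bar x)]_\ell<0$ for all $\lambda\in\Delta$.*

**Proof:** In (i), we have $\widehat Q^k(y)<2\tau$ for every $k$. For $k=m$ this reads $(1-y_0^2)/n-y_0^2<2\tau$, whence $y_0^2>1/(2(n+1))$. Division by $y_0^2$ gives the result. In (ii), $[F_k(\bar x)]_\ell\le-\sigma\beta_k(1+\sum_iv_i)<0$ for every $k$. ∎

## 3 Classes of Linearizations

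Let $P$ and $g$ be quadratic forms on $\mathbb R^{n+1}$, with $g$ positive definite. Choose a basis that diagonalizes both, and denote the coordinates of a vector $e$ in this basis by $e_{(i)}$:

$$g(e)=\sum_i e_{(i)}^2,\qquad P(e)=\sum_i\mu_ie_{(i)}^2 .$$

The *absolute value* of $P$ with respect to $g$ is the form $|P|_g(e)=\sum_i|\mu_i|e_{(i)}^2$. Its matrix is $g^{1/2}\,|g^{-1/2}Pg^{-1/2}|\,g^{1/2}$.

Given a vector $\hat x\in\mathbb R^{n+1}$, set

$$a=\sum_{\mu_i>0}\mu_i\hat x_{(i)}^2,\qquad b=\sum_{\mu_i<0}|\mu_i|\hat x_{(i)}^2,$$

and suppose that

$$a>0\qquad\text{and}\qquad 4nb\le a. \tag{2}$$

At most $n$ of the $\mu_i$ are then negative. Let $\zeta_1,\dots,\zeta_n$ be the linear forms $\sqrt{|\mu_i|}\,e_{(i)}$ with $\mu_i<0$, completed by zero forms. Let $\xi(e)\in\mathbb R^{n+1}$ have entries $\sqrt{\max\{\mu_i,0\}}\,e_{(i)}$. Finally, let $\omega_0(e),\dots,\omega_n(e)$ be the coordinates of $\xi(e)$ in an orthonormal basis whose first vector is $\xi(\hat x)/\sqrt a$. Then

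$$P=\sum_{j=0}^n\omega_j^2-\sum_{j=1}^n\zeta_j^2,\qquad |P|_g=\sum_{j=0}^n\omega_j^2+\sum_{j=1}^n\zeta_j^2,\qquad\omega_0(\hat x)=\sqrt a .$$

The *cell* of $(P,g,\hat x)$ is the polyhedron

$$\Pi=\{x\in\mathbb R^n:\ \omega_0(\bar x)\pm\sqrt n\,\zeta_j(\bar x)\ge0,\ \ j=1,\dots,n\}.$$

We attach to it two classes of linearizations, each with $n$ members:

$$\mathcal C_I:\quad[\omega_j(\bar x)^2]_\ell\ge0,\qquad j=1,\dots,n,$$

$$\mathcal C_{II}:\quad\bigl[(\omega_0(\bar x)-\sqrt n\,\zeta_j(\bar x))(\omega_0(\bar x)+\sqrt n\,\zeta_j(\bar x))\bigr]_\ell\ge0,\qquad j=1,\dots,n.$$

The first class is valid everywhere, and extends the paraboloid cuts of [3] to any number of variables. The second consists of RLT products of inequalities of $\Pi$.

**Proposition 3.1** *The cuts $\mathcal C_I$ and $\mathcal C_{II}$ imply $[P(\bar x)]_\ell\ge0$. Moreover, a point $x'$ belongs to $\Pi$ if some positive multiple of $\bar x'$ has the form $\hat x+e$ with $|P|_g(e)\le a/(16n)$.*

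**Proof:** The sum of the cuts of $\mathcal C_I$ and of $1/n$ times those of $\mathcal C_{II}$ is $[P(\bar x)]_\ell\ge0$. For the second claim, (2) gives

$$\omega_0(\hat x+e)\ge\tfrac34\sqrt a,\qquad \sqrt n\,|\zeta_j(\hat x+e)|\le\sqrt{nb}+\tfrac14\sqrt a\le\tfrac34\sqrt a .$$

The inequalities of $\Pi$ are homogeneous in $\bar x'$, so they hold at $x'$. ∎

We shall need to replace $g$ by a comparable form. The next fact is a case of the monotonicity of the matrix geometric mean [2].

**Proposition 3.2** *If $\gamma^{-1}g\preceq g'\preceq\gamma g$, then $|P|_{g'}\preceq\gamma|P|_g$.*

**Proof:** After a linear change of variables, $g$ is the identity. The matrix $G=|P|_{g'}$ satisfies $Gg'^{-1}G=Pg'^{-1}P$. Hence $\gamma^{-1}G^2\preceq\gamma P^2$. The square root is operator monotone, so $G\preceq\gamma|P|$. ∎

## 4 Selection of the Linearizations

To build a cell around a point $x$, we move $\bar x$ to a point $y\in\mathbb S$, and aggregate the forms $F_k$ that are largest at $y$.

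Here is an outline of the count. If $c+1$ forms are largest at $y$, then $y$ has $n-c$ degrees of freedom and the multipliers have $c$. Write $\varphi(y)=h^5$. We construct a neighborhood of $y$, with widths between $h^2$ and $h$, on which the aggregated form has size $O(h^3)$ in the worst case. The relative margin is thus at least of order $h^2$. Cells depend on a square root of the aggregated form, which therefore needs to be known only to precision $h$. Altogether, $n$ parameters are resolved to precision $h$.

### 4.1 A Norm Adapted to the Constraints

For $y\in\mathbb S$ and nonempty $I\subseteq K$, define

$$h=h(y)=\max\{\varphi(y),\eta\}^{1/5}\le1,\qquad \theta_I(y)=\prod_{k\in I}\frac{\max\{F_k(y),0\}}{h^5}\in[0,1].$$

For $t\in\mathbb R^{n+1}$, let $J_I(t)$ be the matrix with rows $(F_kt)^T$, $k\in I$. It is linear in $t$, with $\|J_I(t)\|_F\le|t|$ and $J_I(t)t=(F_k(t))_{k\in I}$. We omit the index $I$ when it is fixed, write $J$ for $J(y)$, and set

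$$R=[\,J\ \ \ h\,\mathrm{Id}\,],\qquad W=(JJ^T+h^2\,\mathrm{Id})^{-1/2},\qquad U=R^TW^2R,\qquad A=\mathrm{Id}-J^TW^2J.$$

The rows of $WR$ are orthonormal, $U$ is the orthogonal projector onto the row space of $R$, and $A$ is the upper left block of $\mathrm{Id}-U$. In particular, $\|W\|\le1/h$, $\|WJ\|\le1$ and $0\preceq A\preceq\mathrm{Id}$. From $t=At+(WJ)^TWJt$ we obtain

$$|WJ(t)t|\le\|WJ(t)A^{1/2}\|\,|t|+\frac{|t|}{h}\,|WJt|. \tag{3}$$

Consider the linear map

$$L_yt=\Bigl(ht,\ \bigl(\theta_IW_IJ_I(y)t\bigr)_I,\ \bigl(\theta_I\,h\,W_IJ_I(t)A_I^{1/2}\bigr)_I\Bigr),$$

where $I$ runs over all nonempty subsets of $K$ and matrices are read as vectors. It satisfies $h|t|\le|L_yt|\le C|t|$. Define

$$\|t\|_y=\frac{|L_yt|}{h^2},\qquad g_y(e)=(y^Te)^2+\|e-(y^Te)y\|_y^2 .$$

The form $g_y$ depends continuously on $y$. For a constant $C_0$ depending only on $n$ and $m$,

$$g_y(y)=1,\qquad |e|^2\le g_y(e)\le C_0h^{-4}|e|^2. \tag{4}$$

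Let $I(y)=\{k:F_k(y)=\varphi(y)\}$, and let $\Delta(y)$ be the set of $\lambda\in\Delta$ supported on $I(y)$. The first property of $g_y$ is that an aggregated form is controlled by its gradient, up to a term $h^3$.

**Proposition 4.1** *Let $\varphi(y)\ge\eta$, $\lambda\in\Delta(y)$ and $P=P_\lambda$. Put*

$$\rho=\max_{g_y(e)\le1}|P(e)|,\qquad \pi=\max_{g_y(e)\le1}e^TPy .$$

*Then $\rho\le C(h^3+\pi)$.*

**Proof:** Take $I=I(y)$, so that $\theta_I=1$ and $P(y)=h^5$. Let $g_y(e)\le1$, and write $e=\alpha y+t$ with $t\perp y$. Then $|\alpha|\le1$ and $g_y(t)=\|t\|_y^2\le1$. Thus

$$|t|\le h,\qquad|WJt|\le h^2,\qquad\|WJ(t)A^{1/2}\|\le h,$$

and (3) gives $|WJ(t)t|\le2h^2$.

Regard $\lambda$ as a vector indexed by $I$. We have $|W^{-1}\lambda|^2=|Py|^2+h^2|\lambda|^2$, so

$$|P(t)|=|(W^{-1}\lambda)^TWJ(t)t|\le2h^2(|Py|+h).$$

By (4), $h^2|Py|\le C\pi$. It follows that $|P(e)|\le h^5+2\pi+|P(t)|\le C(h^3+\pi)$. ∎

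The second property is that $g_y$ is determined, up to a constant factor, by a bounded vector known to precision $h$. For $h_0>0$, define the *signature*

$$\Phi(y)=\bigl(y,\ h(y)/h_0,\ L_y,\ (U_I(y))_I\bigr).$$

**Proposition 4.2** *Let $y,y'\in\mathbb S$ be such that $\{k:F_k(y)>0\}=\{k:F_k(y')>0\}$. Suppose that $h(y),h(y')\in[h_0,2h_0]$ and $|\Phi(y)-\Phi(y')|\le h_0$. Then $C_1^{-1}g_y\preceq g_{y'}\preceq C_1g_y$, where $C_1$ depends only on $n$ and $m$.*

**Proof:** By symmetry, it suffices to prove the second inequality. Primes refer to $y'$. Put $s=y'-y$. Then $|s|\le h$ and $|h'-h|\le h^2$. Also $|L_{y'}t|\le|L_yt|+h|t|\le2|L_yt|$, so

$$\|t\|_{y'}\le8\|t\|_y\qquad\text{for all }t. \tag{5}$$

We first show that $\|s\|_y\le C$. Fix $I$ with $\theta_I(y)>0$. The matrix $R'-R=[\,J(s)\ \ (h'-h)\mathrm{Id}\,]$ has norm at most $2h$, so $\|WR'\|\le3$. Since $RU=R$ and $R'U'=R'$,

$$W(R'-R)(\mathrm{Id}-U)=WR'(U'-U).$$

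The right-hand side has norm at most $3h$. On the left, the block $(h'-h)\mathrm{Id}$ contributes a term of norm at most $h$. Hence the matrix $W[\,J(s)\ \ 0\,](\mathrm{Id}-U)$ has norm at most $4h$. Its product with its transpose is $WJ(s)AJ(s)^TW$. Therefore

$$\|WJ(s)A^{1/2}\|\le4h. \tag{6}$$

For $k\in I$, both $F_k(y)$ and $F_k(y')$ lie in $(0,32h^5]$. Moreover,

$$(F_k(y')-F_k(y))_{k\in I}=2Js+J(s)s.$$

Multiplying by $W$ and using (3) and (6), we get

$$2|WJs|\le Ch^4+4h^2+|WJs| .$$

Thus $|WJs|\le Ch^2$. Together with (6), this holds for every $I$ with $\theta_I(y)>0$, and so $\|s\|_y\le C$.

Now let $g_y(e)\le1$, and write $e=\alpha y+t$ with $t\perp y$. Then $|\alpha|\le1$, $\|t\|_y\le1$ and $|t|\le h$. The number

$$\gamma=s^Te=-\alpha|s|^2/2+s^Tt$$

satisfies $|\gamma|\le2h^2$. We have $y'^Te=\alpha+\gamma$, and

$$e-(y'^Te)y'=t-\alpha s-\gamma y'.$$

Since $\|y'\|_y\le Ch^{-2}$, this vector has $\|\cdot\|_y$-norm at most $C$. By (5), $g_{y'}(e)\le C$. ∎

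### 4.2 Selection of the Multipliers

Let $f:\mathbb R\to[1/(2\sqrt n),1]$ be the continuous function that equals $1$ on $(-\infty,0]$, equals $1/(2\sqrt n)$ on $[1/2,\infty)$, and is affine in between. Define the invertible matrix

$$T(g,h,\lambda)=g^{-1/2}\,f\bigl(h^{-5}g^{-1/2}P_\lambda\, g^{-1/2}\bigr)\,g^{1/2}.$$

In the coordinates of Section 3, it multiplies $e_{(i)}$ by $f(\mu_i/h^5)$. It thus shrinks the directions in which $P_\lambda$ is clearly positive.

**Definition 4.3** An *anchor* of $x\in\mathbb R^n$ is a pair $(y,\lambda)$ with $y\in\mathbb S$ and $\lambda\in\Delta(y)$, such that $y$ is a positive multiple of $T(g_y,h(y),\lambda)\,\bar x$. It is *excluding* if $\varphi(y)\ge\eta$.

An anchor resembles a proximal point [16] of $\varphi$, except that the metric depends on both the point and the multipliers. Its existence therefore comes from a fixed point theorem rather than from a minimization.

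**Proposition 4.4** *Every $x$ has an anchor.*

**Proof:** Let $D$ be the set of triples $(g,h,\lambda)$ with

$$\mathrm{Id}\preceq g\preceq C_0\eta^{-4/5}\mathrm{Id},\qquad\eta^{1/5}\le h\le1,\qquad\lambda\in\Delta .$$

It is compact and convex. The point $y=T\bar x/|T\bar x|$, where $T=T(g,h,\lambda)$, is a continuous function on $D$. Associate with $(g,h,\lambda)$ the set $\{g_y\}\times\{h(y)\}\times\Delta(y)$, which is contained in $D$ by (4). This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which yields an anchor. ∎

Given an excluding anchor of $x$, we apply Section 3 with

$$P=P_\lambda,\qquad g=g_y,\qquad\hat x=T(g_y,h(y),\lambda)^{-1}y .$$

Note that $\hat x$ is a positive multiple of $\bar x$.

**Proposition 4.5** *For an excluding anchor, condition (2) holds. Moreover, $g_y(\hat x)\le4n$ and $\rho\le Ca/h^2$.*

**Proof:** We have $\sum_iy_{(i)}^2=1$ and $y_{(i)}=f(\mu_i/h^5)\hat x_{(i)}$, so $g_y(\hat x)\le4n$.

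Split the sum $h^5=P(y)=\sum_i\mu_iy_{(i)}^2$ according to whether $\mu_i<0$, $0\le\mu_i<h^5/2$, or $\mu_i\ge h^5/2$. This gives

$$h^5\le-b+\frac{h^5}{2}+\frac{a}{4n},\qquad\text{that is,}\qquad a\ge4nb+2nh^5 .$$

In particular, (2) holds.

Next, $\rho=\max_i|\mu_i|$ and $|y_{(i)}|\le|\hat x_{(i)}|$, so

$$\pi^2=\sum_i\mu_i^2y_{(i)}^2\le\rho(a+b)\le2\rho a .$$

Proposition 4.1 gives $\rho\le C(h^3+\sqrt{\rho a})$, and hence $\rho\le C(h^3+a)$. Since $h^5\le a$ and $h\le1$, both $h^3$ and $a$ are at most $a/h^2$. ∎

The cell of $(P,g,\hat x)$ is thus defined, and contains $x$ by Proposition 3.1. We denote it by $\Pi(x,y,\lambda)$. Any choice of the bases in Section 3 is allowed.

### 4.3 Number of Distinct Selections

**Proposition 4.6** *The triples $(x,y,\lambda)$, where $x\in X$ and $(y,\lambda)$ is an excluding anchor of $x$, can be divided into $O(\epsilon^{-n/5})$ groups with the following property. If $(x,y,\lambda)$ and $(x',y',\lambda')$ are in the same group, then $x'\in\Pi(x,y,\lambda)$.*

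**Proof:** We divide the triples in four steps. The number $\kappa\in(0,1]$ will be chosen at the end, as a function of $n$ and $m$ only.

*Step 1.* Record the sets $I=I(y)$ and $\{k:F_k(y)>0\}$, and the number $h_0\in\{1,\frac12,\frac14,\dots\}$ such that $h_0\le h(y)<2h_0$. Put $c=|I|-1$. For each $h_0$ there are $O(1)$ possibilities. The points $y\in\mathbb S$ with these data and with $\varphi(y)\ge\eta$ form a set $Y\subseteq M_I$ of bounded format. By (1), its dimension is at most $n-c$.

*Step 2.* The set $\Phi(Y)$ has bounded format, has dimension at most $n-c$, and lies in a ball of radius $C$. Record the cube containing $\Phi(y)$ in a grid whose cubes have diameter between $h_0/2$ and $h_0$. By Proposition 2.1, there are $O(h_0^{-(n-c)})$ possibilities.

For each of them, fix one point $y_*\in Y$ whose signature lies in the cube, and put $g_*=g_{y_*}$. By Proposition 4.2, $C_1^{-1}g_*\preceq g_y\preceq C_1g_*$.

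*Step 3.* For $\lambda\in\Delta$ supported on $I$ with $P_\lambda\ne0$, define

$$E_\lambda=g_*^{-1/2}P_\lambda\, g_*^{-1/2},\qquad S_\lambda=\frac{|E_\lambda|^{1/2}}{\|E_\lambda\|^{1/2}} .$$

This applies to our triples, since $P_\lambda(y)>0$. The matrices $S_\lambda$ have norm one, and form a set of bounded format and of dimension at most $c$. Record the cube containing $S_\lambda$ in a grid whose cubes have diameter between $\kappa h_0/2$ and $\kappa h_0$. There are $O((\kappa h_0)^{-c})$ possibilities.

*Step 4.* Put $u=g_*^{1/2}\hat x$ and $r=S_\lambda u$. We have $\|E_\lambda\|\le C_1\rho$. By Propositions 3.2 and 4.5,

$$|r|^2=\frac{|P_\lambda|_{g_*}(\hat x)}{\|E_\lambda\|}\ge\frac{a}{C_1^2\rho}\ge\frac{h_0^2}{C},\qquad |u|^2\le4nC_1 .$$

Consequently $r\ne0$ and

$$|u|\le C|r|/h_0. \tag{7}$$

Record the cube containing $r/|r|$ in a grid whose cubes have diameter between $\kappa/2$ and $\kappa$. The number of possibilities depends only on $n$ and $\kappa$.

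Consider two triples with the same records, and put $e=(|r|/|r'|)\hat x'-\hat x$. Then

$$\frac{S_\lambda g_*^{1/2}e}{|r|}=\frac{(S_\lambda-S_{\lambda'})u'}{|r'|}+\frac{r'}{|r'|}-\frac{r}{|r|}.$$

By Steps 3 and 4, and by (7) for the second triple, the right-hand side has norm at most $C\kappa$. Squaring gives

$$|P_\lambda|_{g_*}(e)\le C\kappa^2\,|P_\lambda|_{g_*}(\hat x).$$

Two applications of Proposition 3.2 now yield

$$|P_\lambda|_{g_y}(e)\le C\kappa^2(a+b)\le2C\kappa^2a ,$$

where $C$ does not depend on $\kappa$. Choose $\kappa$ so that $2C\kappa^2\le1/(16n)$. The vector $\hat x+e$ is a positive multiple of $\bar x'$, so $x'\in\Pi(x,y,\lambda)$ by Proposition 3.1.

For each $h_0$, the number of groups is $O(h_0^{-(n-c)}h_0^{-c})=O(h_0^{-n})$. The values of $h_0$ are powers of two larger than $\eta^{1/5}/2$. The sum over them is $O(\eta^{-n/5})=O(\epsilon^{-n/5})$. ∎

## 5 Branch and Cut Algorithm

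This section first describes how one level is processed, then states the algorithm and the main theorem. It goes on to bound the work done outside the linear programs, and ends with the lower bounds.

### 5.1 Branching and Cutting

At a given level, the algorithm keeps a list $\mathcal L$ of cells. The only open node is the part of $X$ outside these cells. It is split into a new cell and the remainder. The *relaxation of a cell* is $[QQP]_\ell$ together with the $2n$ inequalities of the cell and its $2n$ cuts.

**TEST($z$).**

Choose a generic $\beta$, and start with $\mathcal L$ empty. While the cells of $\mathcal L$ do not cover $X$, repeat the following steps.

- *Selection.* Take any uncovered $x\in X$, and any anchor $(y,\lambda)$ of $x$.
- *Incumbent.* If $\varphi(y)<\eta$, stop and return the point given by Proposition 2.2(i).
- *Branching.* Otherwise, create the node $\Pi(x,y,\lambda)$ and add it to $\mathcal L$.
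- *Cutting.* Add the cuts $\mathcal C_I$ and $\mathcal C_{II}$ of this cell, solve its relaxation, and discard the node.

When $X$ is covered, return $\mathcal L$. ∎

Discarding the node is always justified. By Propositions 2.2(ii) and 3.1, its relaxation has no feasible point of value at most $z$. Thus, if the test returns a list, then $z^*>z$.

### 5.2 The Complete Algorithm

**ALGORITHM.**

*Initialization.* Run TEST($B$). If it returns a list, stop: QQP is infeasible. Otherwise, keep the returned point as the incumbent, and set $z^-=-B-1$ and $z^+=B$.

*Bisection.* While $z^+-z^->\epsilon/2$, run TEST($z$) with $z=(z^-+z^+)/2$.

- If it returns a point, make this point the incumbent and set $z^+=z$.
- If it returns a list, keep this list and set $z^-=z$.

Return the incumbent and the last list kept. ∎

**Theorem 5.1** *Let QQP have $n$ variables and $m$ constraints, scaled as in Section 1, and let $0<\epsilon\le1/2$. There is a constant $C$, depending only on $n$ and $m$, such that the algorithm stops after at most*

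$$C\,\epsilon^{-n/5}\log(1/\epsilon)$$

*nodes. It returns at most $C\epsilon^{-n/5}$ cells that cover $X$, and one of the following holds.*

*(i) The relaxations of these cells prove that QQP is infeasible.*

*(ii) The algorithm also returns a point $x^\circ$ with $Q^k(x^\circ)\le\epsilon$ for $k=1,\dots,m$, and the relaxation of every returned cell has value at least $Q^0(x^\circ)-\epsilon$. In particular, $Q^0(x^\circ)\le z^*+\epsilon$.*

**Proof:** Consider one test. By Proposition 4.4, the selection step is always possible. Each selected point lies outside all earlier cells. By Proposition 4.6, the triples that create cells therefore belong to distinct groups, and there are $O(\epsilon^{-n/5})$ of them. Since $O(\log(1/\epsilon))$ tests are run, the bounds on the numbers of nodes and cells follow.

Every feasible point has value at most $B$. Hence a list returned by TEST($B$) proves infeasibility, which is case (i).

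Otherwise, Proposition 2.2(i) shows that the incumbent always satisfies the constraints within $\epsilon/2$ and has value at most $z^++\epsilon/2$. At termination, $Q^0(x^\circ)\le z^-+\epsilon$. As $x^\circ\in[-2,2]^n$, we have $z^-\ge-B-\epsilon>-B-1$. The final $z^-$ was therefore set by a test that returned a list. The relaxations of the cells in that list have value at least $z^-\ge Q^0(x^\circ)-\epsilon$. ∎

In [3], a solution is a triple $(x,v,w)$ that satisfies the linearized constraints exactly, and whose entries $v_i$ and $w_{ij}$ are within $\epsilon_r$ of $x_i^2$ and $x_ix_j$. The same output can be obtained here. As in the proof of Theorem 5.2 of [3], its value is compared with the optimal value of QQP.

**Corollary 5.2** *Fix an instance, and let $\epsilon'=\min\{\epsilon_r,\epsilon_z\}\le1/2$. One can either prove infeasibility, or find such a triple with $[Q^0]_\ell<z^*+\epsilon_z$, using $O(\epsilon'^{-n/5}\log(1/\epsilon'))$ nodes. Here the constant depends on the instance.*

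**Proof:** If the linear system $[Q^k]_\ell\le0$, $k\ge1$, has no solution, QQP is infeasible. Otherwise, by Hoffman's theorem [12], there is a number $H$ such that any point violating this system by at most $\epsilon$ is within $H\epsilon$ of a solution in the maximum norm.

Apply this to $(x^\circ,(x_i^{\circ2}),(x^\circ_ix^\circ_j))$. A nearest solution, found by linear programming, has $x\in X$. Its linearization errors are at most $4H\epsilon$, and its value is at most $z^*+\epsilon+CH\epsilon$. It suffices to take $\epsilon=\epsilon'/(C(1+H))$ with $C$ large enough. ∎

### 5.3 Work Outside the Linear Programs

Call *query* the task of finding a point in a semialgebraic set of bounded format, or of reporting that the set is empty. For fixed $n$ and $m$, a query takes $O(1)$ arithmetic operations and comparisons, the output being described as real algebraic numbers over the data [4]. An anchor is found by one query. A generic $\beta$ can be drawn at random, or found by one query.

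Finding an uncovered point involves only linear inequalities, but becomes more expensive as $\mathcal L$ grows. This search can be avoided.

**Proposition 5.3** *The output of Theorem 5.1 can be produced with the same bound on the number of nodes and with $O(\epsilon^{-n/5}\log^2(1/\epsilon))$ queries, without searching for uncovered points.*

**Proof:** At each level, one query decides whether some $x\in X$ has an anchor that is not excluding. If so, the test returns a point.

Otherwise, we list the nonempty groups of Proposition 4.6, using dyadic grids. The cubes met by the set in Step 2 or Step 3 are found by repeated halving, with one query for each son of a cube that is met. There are $O(\log(2/h_0))$ generations, and Proposition 2.1 bounds the size of each. Step 4 takes $O(1)$ queries for each outcome of Step 3. The total is $O(\epsilon^{-n/5}\log(1/\epsilon))$ queries for the level.

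Take one triple from each nonempty group. By Propositions 4.4 and 4.6, their cells cover $X$. ∎

### 5.4 Worst-Case Instances

We first check that the gain over boxes is real, even when boxes may overlap and are chosen in the best possible way.

**Example 5.4** Let $n\ge2$ and $t=(x_1+\dots+x_n)/(2n)$. Minimize $-t$ subject to $t^2=t$ and $x\in[-1,1]^n$. The feasible set is the section $t=0$, and $z^*=0$.

Consider a box in $[-1,1]^n$ on which $t$ ranges over $[-t_1,t_2]$, with $t_1,t_2>0$. The function $t^2-t$ has opposite signs at the two extreme corners. Some convex combination of the two lifted corners therefore satisfies $[t^2-t]_\ell=0$. It also satisfies $[(t+t_1)(t_2-t)]_\ell=0$, so that

$$t=\frac{t_1t_2}{1+t_1-t_2}\ge\frac23\,t_1t_2 .$$

If the hull bound is at least $-\epsilon$, then $\min\{t_1,t_2\}=O(\sqrt\epsilon)$. The feasible points of the box are then within $O(\sqrt\epsilon)$ of one corner. A box with $t_1t_2=0$ contains at most one feasible point. Hence $\Omega(\epsilon^{-(n-1)/2})$ boxes are needed to cover the feasible set. ∎

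We now turn to arbitrary polytopes. Let $n\ge5$ and $p=\lfloor n/5\rfloor$. For vectors of $\mathbb R^2$, write $u\wedge y=u_1y_2-u_2y_1$. Consider the problem

$$\min\ \sum_{j=1}^pu_j\wedge y_j\quad\text{s.t.}\quad y_j=t_ju_j,\qquad t_j\in[-1,1],\quad u_j,y_j\in[-1,1]^2\qquad(j=1,\dots,p). \tag{8}$$

The other $n-5p$ variables appear only in their bounds. Every feasible point has value $0$. Since $u_j\wedge y_j=u_j\wedge(y_j-t_ju_j)$, a point that is feasible within $\epsilon$ has value at least $-4p\epsilon$. To prove that such a point is optimal within $\epsilon$, a method must thus reach the bound $-(4p+1)\epsilon$ at every leaf.

**Theorem 5.5** *Let $0<\epsilon\le1/2$. Suppose that $N$ polytopes in $[-1,1]^n$, each defined by at most $\nu$ inequalities, cover the feasible set of (8), and that each has hull bound at least $-\epsilon$. Then*

$$N\ \ge\ \frac{\epsilon^{-\lfloor n/5\rfloor}}{C\,\nu^{n}\log^{n+1}(1/\epsilon)},$$

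*where $C$ depends only on $n$.*

The proof compares volumes, as Chazelle [9] did for convex decompositions near a hyperbolic paraboloid. It uses the following inequality, which is of the type studied by Oberlin [17].

**Proposition 5.6** *For every compact convex set $\Omega\subset(\mathbb R^4)^p$, the set*

$$\{(t_j,u_j)_j\in\mathbb R^{3p}:\ (u_j,t_ju_j)_j\in\Omega\}$$

*has measure at most $C\,\mathrm{vol}(\Omega)^{1/2}$, where $C$ depends only on $p$.*

**Proof:** Let first $p=1$. Put $V=\mathrm{vol}(\Omega)$, and let $\alpha(t)$ be the area of $\{u:(u,tu)\in\Omega\}$. The linear map

$$(u,u')\mapsto\tfrac12(u+u',\ tu+t'u')$$

has determinant $(t-t')^2/16$ in absolute value. It sends the product of the two sections into $\Omega$. Thus $\alpha(t)\alpha(t')(t-t')^2\le16V$.

Let $\bar\alpha=\sup\alpha$, which is finite and may be assumed positive. Choose $t_0$ with $\alpha(t_0)\ge\bar\alpha/2$. Then

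$$\int\alpha(t)\,dt\le\int\min\Bigl\{\bar\alpha,\ \frac{32V}{\bar\alpha(t-t_0)^2}\Bigr\}\,dt=4\sqrt{32V}.$$

For $p>1$, let $V'$ be the volume of the projection of $\Omega$ on the first factor $\mathbb R^4$. Let $V''$ be the supremum of the volumes of the fibres of this projection. By Fubini's theorem and induction, the measure to be bounded is at most $C(V'V'')^{1/2}$.

It remains to show that $V'V''\le2^{4p}\,\mathrm{vol}(\Omega)$, a weak form of an inequality of Rogers and Shephard [18]. Fix a fibre. The midpoints between its points and those of $\Omega$ lie in $\Omega$. They project onto a set of volume $2^{-4}V'$, and over each point of that set they contain a copy of the fibre scaled by $1/2$. This gives the inequality. ∎

**Proof of Theorem 5.5:** Hull bounds do not decrease on subsets. By setting the extra variables to zero, we may assume that $n=5p$. We measure subsets of the feasible set by Lebesgue measure in $(t,u)\in[-1,1]^{3p}$.

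An affine function of $x$ becomes, on the feasible set, a polynomial of degree at most two in $(t,u)$ with the same coefficients. Polytopes with empty interior therefore meet the feasible set in measure zero, and can be ignored. Barycentric subdivision splits each of the others into at most $\nu^n$ simplices. It suffices to prove that the feasible points of a simplex $\Sigma$ with hull bound at least $-\epsilon$ have measure $O(\epsilon^p\log^{n+1}(1/\epsilon))$. We may suppose that $\Sigma$ contains a feasible point.

*A Lagrangian.* The convex hull of the points $(Q^0(x),(y_j-t_ju_j)_j)$, $x\in\Sigma$, is compact. It does not meet the ray $\{(s,0):s\le-2\epsilon\}$. Separate the two sets strictly. The multiplier of $Q^0$ is nonnegative, and it is not zero because $\Sigma$ contains a feasible point. Hence there are vectors $\gamma_j\in\mathbb R^2$ such that

$$\Lambda(x)=\sum_j\bigl(u_j\wedge y_j-\gamma_j\wedge(y_j-t_ju_j)\bigr)\ge-2\epsilon\qquad\text{on }\Sigma .$$

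Define the affine map $Z(x)=(u_j-\gamma_j,\ y_j-t_j\gamma_j)_j\in(\mathbb R^4)^p$. Let $q$ be the nondegenerate quadratic form $(u_j,y_j)_j\mapsto\sum_ju_j\wedge y_j$ on that space. Expansion shows that $\Lambda=q\circ Z$. At a feasible point, $\Lambda=0$ and

$$Z=(u_j-\gamma_j,\ t_j(u_j-\gamma_j))_j. \tag{9}$$

*Division of the simplex.* Let $\Sigma$ be defined by the affine inequalities $\psi_i\ge0$, $i=0,\dots,n$, each scaled so that its largest coefficient has modulus one. We use the Remez inequality of Brudnyi and Ganzburg [6] in the following form: a polynomial of degree at most two with a coefficient of modulus one is at most $\delta$ in modulus on a subset of $[-1,1]^{3p}$ of measure $O(\sqrt\delta)$. Thus the feasible points of $\Sigma$ at which some $\psi_i\le\epsilon^{2p}$ have measure $O(\epsilon^p)$.

The remaining feasible points of $\Sigma$ are covered by $O(\log^{n+1}(1/\epsilon))$ compact sets of feasible points of $\Sigma$, on each of which every $\psi_i$ varies by a factor of at most two. Let $\Gamma$ be one of these sets.

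*Measure of $\Gamma$.* For $x,x'\in\Gamma$, both $(x+x')/2$ and $2x-x'$ lie in $\Sigma$. Since $\Lambda$ vanishes at $x$ and $x'$,

$$\Lambda(x+s(x'-x))=s(s-1)\,q(Z(x')-Z(x)).$$

The values $s=1/2$ and $s=-1$ give $|q(Z(x')-Z(x))|\le8\epsilon$.

Fix $x_0\in\Gamma$. By polarization, the bilinear form of $q$ is at most $12\epsilon$ in modulus on any two vectors of $Z(\Gamma)-Z(x_0)$. The Gram determinant of any $4p$ such vectors is therefore $O(\epsilon^{4p})$. As $q$ is nondegenerate, their determinant is $O(\epsilon^{2p})$.

Choose $4p$ of these vectors with a determinant of largest modulus. If it is zero, $Z(\Gamma)$ lies in a hyperplane. Otherwise, by Cramer's rule, all the other vectors have coordinates in $[-1,1]$ in this basis. In both cases, the convex hull of $Z(\Gamma)$ has volume $O(\epsilon^{2p})$. By (9) and Proposition 5.6, the measure of $\Gamma$ is $O(\epsilon^p)$. Summing over the sets $\Gamma$ completes the proof. ∎

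On problem (8), our cells intersected with $X$ have at most $4n$ facets. Theorems 5.1 and 5.5 therefore match up to logarithmic factors when 5 divides $n$. For the other $n\ge5$, their exponents differ by at most $4/5$.

Theorem 5.5 also applies to rectangular and simplicial subdivisions, and to trees that branch on arbitrary hyperplanes and have depth $\epsilon^{-o(1)}$. With bounds no stronger than the hull bound, all of these need $\epsilon^{-\lfloor n/5\rfloor+o(1)}$ leaves. The theorem does not apply to cuts of higher degree. Indeed, multiplying the equalities of (8) by the components of $u_j$ closes the gap at the root.

The constants in Theorem 5.1 grow quickly with $n$ and $m$, and we have not implemented the algorithm. Two questions remain open: the exact exponent when 5 does not divide $n$, and whether $n/5$ can be attained by a tree in which every node is split by a single hyperplane.

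## References

[1] AHMADI A.A., DASH S., HUA Y. and STELLATO B. (2026), "Disjunctive Sum of Squares," arXiv:2605.28674.

[2] ANDO T. (1979), "Concavity of Certain Maps on Positive Definite Matrices and Applications to Hadamard Products," *Linear Algebra and its Applications* 26, 203–241.

[3] AUDET C., HANSEN P., JAUMARD B. and SAVARD G. (1999), "A Branch and Cut Algorithm for Nonconvex Quadratically Constrained Quadratic Programming," Report CRPC-TR99783-S, Rice University. Published in *Mathematical Programming* 87 (2000), 131–152. Numbering refers to the report.

[4] BASU S., POLLACK R. and ROY M.-F. (2006), *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin.

[5] BIENSTOCK D. and MUÑOZ G. (2018), "LP Formulations for Polynomial Optimization Problems," *SIAM Journal on Optimization* 28, 1121–1150.

[6] BRUDNYI Yu.A. and GANZBURG M.I. (1973), "On an Extremal Problem for Polynomials in $n$ Variables," *Mathematics of the USSR-Izvestiya* 7, 345–356.

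[7] BURER S. and VANDENBUSSCHE D. (2008), "A Finite Branch-and-Bound Algorithm for Nonconvex Quadratic Programming via Semidefinite Relaxations," *Mathematical Programming* 113, 259–282.

[8] CARTIS C., FOWKES J.M. and GOULD N.I.M. (2015), "Branching and Bounding Improvements for Global Optimization Algorithms with Lipschitz Continuity Properties," *Journal of Global Optimization* 61, 429–457.

[9] CHAZELLE B. (1984), "Convex Partitions of Polyhedra: A Lower Bound and Worst-Case Optimal Algorithm," *SIAM Journal on Computing* 13, 488–507.

[10] DOMES F. and NEUMAIER A. (2016), "Constraint Aggregation for Rigorous Global Optimization," *Mathematical Programming* 155, 375–401.

[11] DU K. and KEARFOTT R.B. (1994), "The Cluster Problem in Multivariate Global Optimization," *Journal of Global Optimization* 5, 253–265.

[12] HOFFMAN A.J. (1952), "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards* 49, 263–265.

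[13] KANNAN R. and BARTON P.I. (2017), "The Cluster Problem in Constrained Global Optimization," *Journal of Global Optimization* 69, 629–676.

[14] LINDEROTH J. (2005), "A Simplicial Branch-and-Bound Algorithm for Solving Quadratically Constrained Quadratic Programs," *Mathematical Programming* 103, 251–282.

[15] LUO H., BAI X., LIM G. and PENG J. (2019), "New Global Algorithms for Quadratic Programming with a Few Negative Eigenvalues Based on Alternative Direction Method and Convex Relaxation," *Mathematical Programming Computation* 11, 119–171.

[16] MOREAU J.-J. (1965), "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France* 93, 273–299.

[17] OBERLIN D.M. (2003), "Affine Dimension: Measuring the Vestiges of Curvature," *Michigan Mathematical Journal* 51, 13–26.

[18] ROGERS C.A. and SHEPHARD G.C. (1958), "Convex Bodies Associated with a Given Convex Body," *Journal of the London Mathematical Society* 33, 270–281.

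[19] SAXENA A., BONAMI P. and LEE J. (2010), "Convex Relaxations of Non-Convex Mixed Integer Quadratically Constrained Programs: Extended Formulations," *Mathematical Programming* 124, 383–411.

[20] SHERALI H.D. and TUNCBILEK C.H. (1992), "A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique," *Journal of Global Optimization* 2, 101–112.

[21] VAVASIS S.A. (1992), "Approximation Algorithms for Indefinite Quadratic Programming," *Mathematical Programming* 57, 279–311.

[22] WECHSUNG A., SCHABER S.D. and BARTON P.I. (2014), "The Cluster Problem Revisited," *Journal of Global Optimization* 58, 429–438.

[23] YOMDIN Y. and COMTE G. (2004), *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin.

[24] ZHANG Y. and KILEEL J. (2023), "Covering Number of Real Algebraic Varieties and Beyond: Improved Bounds and Applications," arXiv:2311.05116.
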